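# A SHARP THRESHOLD FOR THE LOCAL GAUSSIAN BEHAVIOR OF TRIGONOMETRIC DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuous positive density on $[-\pi,\pi]$, and let $f_n$ be its unweighted trigonometric series estimate of order $m\to\infty$, based on $n$ independent observations. Fix an integer $k$. The Gaussian process model for $f_n$ makes two predictions: the first $k$ empirical coefficients are conditionally normal given the others, and a perturbation of $f$ by $n^{-1/2}g$, with $g$ a trigonometric polynomial of degree at most $k$, merely translates $f_n$. We prove that both predictions are asymptotically correct in total variation when $m\le(1-\varepsilon)m_n^*$, where
$$m_n^*=\gamma\,(\min f)\,n/\log n ,$$
and that both fail when $m\ge(1+\varepsilon)m_n^*$. In the second case the other coefficients determine the first $k$ with error $o_p(1/n)$. The constant $\gamma$ is given by an extremal problem for band-limited functions. At $m_n^*$, the best asymptotic power against these perturbations, among goodness-of-fit tests that ignore the first $k$ coefficients, jumps from the level to the Neyman–Pearson bound. The main step constructs a logarithm, in a Banach algebra, of the operation of adding one observation.

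## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with density $f$, assumed throughout to be continuous and positive on $[-\pi,\pi]$ and zero elsewhere. Put

$$\hat d_\nu=\frac1n\sum_{j=1}^n e^{i\nu X_j},\qquad f_n(x)=\frac1{2\pi}\sum_{|\nu|\le m}\hat d_\nu e^{-i\nu x}.\tag{1.1}$$

This is the Dirichlet estimate of Viollaz (1980) with unit weight function.

Following Bickel and Rosenblatt (1973), Viollaz found the limit law of the quadratic deviations of $f_n$, and the local power of the associated tests, by substituting a Gaussian process for $f_n$. His imbedding required $m\asymp n^\delta$ with $\delta<\frac14$. Quadratic functionals can be handled directly in a much wider range; see Hall (1984) for kernel estimates. Such results do not say how far the estimate itself behaves like a Gaussian process.

We answer this question for two local properties of the joint law of all the coefficients. Fix $k\ge1$ and write

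$$U_n=n^{1/2}(\hat d_\nu-E\hat d_\nu)_{1\le\nu\le k},\qquad Y_n=(\hat d_\nu)_{k<\nu\le m}.\tag{1.2}$$

Let $g$ be a real trigonometric polynomial of degree at most $k$ with $\int g=0$. The properties, both meant asymptotically and in total variation, are these.

(A) Given $Y_n$, the vector $U_n$ has the normal law computed from the Gaussian process.

(B) The law of $f_n$ under $f+n^{-1/2}g$ equals the law of $f_n+n^{-1/2}g$ under $f$.

**DEFINITION 1.1.** A *kink* is a function $\theta:\mathbb R\to\mathbb C$ such that $\theta'\in L_2$, the Fourier transform of $\theta'$ vanishes outside $[-1,1]$, $\theta(-\infty)=0$, and $\theta(+\infty)=2\pi i\kappa$ for some integer $\kappa\ne0$. We set

$$\gamma=\inf_{\theta\text{ a kink}}\int_{\mathbb R}|e^{\theta(x)}-1|^2dx,\qquad m_n^*=\gamma\,(\min f)\,\frac n{\log n}.\tag{1.3}$$

We shall see that $0<\gamma\le4\pi$. Our main result is that (A) and (B) hold if $m\to\infty$ and $m\le(1-\varepsilon)m_n^*$. If $m\ge(1+\varepsilon)m_n^*$, then $U_n$ is a function of $Y_n$ up to $o_p(n^{-1/2})$, and for $g\ne0$ the two laws in (B) are asymptotically singular. The change takes place while the number of coefficients is still a vanishing fraction of the sample size.

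The cause is that the number of observations in an interval is an integer. A kink is a band-limited substitute for the step $2\pi i\kappa\,1_{x>0}$. The product $\prod_j\exp\theta(m(X_j-t))$ is therefore a noisy check of integrality that can essentially be computed from $f_n$. Its signal-to-noise ratio is about $\exp(-(n/m)f(t)\int|e^\theta-1|^2)$, and about $m$ independent checks are available. This explains (1.3).

The harder half is to show that no other function of the coefficients does better. Adding an observation at $x$ multiplies the Laplace transform of their law by $e^{\theta(x)}$. To move a fraction of an observation one needs the logarithm of this multiplier, and we show that kinks are the only obstruction to constructing it.

The closest earlier work concerns densities of sums in growing dimension. The normal and saddlepoint approximations of Portnoy (1986) and Katsevich (2025) apply in dimensions below $n^{1/2}$. Peled (2010) proved a local limit theorem for power sums in connection with quadrature formulas. Chételat and Wells (2019) went beyond the Gaussian range for Wishart matrices, whose density is explicit. The equivalence theorem of Nussbaum (1996) allows the sample to be transformed, and so does not address (A) or (B). We know of no earlier result on the transition studied here.

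Several ideas are borrowed. The recovery of $U_n$ is related in spirit to the rigidity of Ghosh and Peres (2017), and to the role of integer charges in Aizenman and Martin (1980). Polynomials of degree of order $\log n$ and their unbiased estimates in Poisson models are used, for instance, by Wu and Yang (2016). Splitting off a smooth component in order to integrate by parts is a standard device; see Bally and Caramellino (2016).

Section 2 constructs the logarithm, and Section 3 turns it into approximations of measures. Sections 4 and 5 treat the two sides of the threshold. Section 6 is about tests, and an interpolation estimate is left to the Appendix. We have not found $\gamma$ in closed form, and we do not decide the case $m\sim m_n^*$.

## 2. Construction of a logarithm.

**PROPOSITION 2.1.** *We have $0<\gamma\le4\pi$.*

PROOF. Take $\theta(x)=i\pi+2i\int_0^xy^{-1}\sin y\,dy$. Then $|e^\theta-1|\le|\theta-2\pi i1_{x>0}|$. The Fourier transform of the last difference has modulus $2\pi|t|^{-1}1_{|t|>1}$, so Plancherel's theorem gives the upper bound.

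For the lower bound let $\theta$ be a kink and $M=\max|\theta'|$. Suppose first that $M\le100$. At some point $\operatorname{Im}\theta$ is an odd multiple of $\pi$, and within $1/100$ of that point $|e^\theta-1|\ge1$.

Suppose next that $M>100$. By Bernstein's inequality $|\theta''|\le M$, so on some unit interval $\theta'$ stays within $M/2$ of a number of modulus $M$. There the curve $\theta$ spends time at most $4/M$ in each disc $|z-2\pi ij|\le1$, and needs time at least $4/M$ to pass between two discs. It thus spends time at least $\frac13$ outside all the discs, where $|e^z-1|$ is bounded below. □

Fix $R>0$ with $R^2<\gamma$, and any $A>0$. Let $\mathcal X$ be the set of pairs $(z,v)$ such that $z\in\mathbb C$, $v$ has spectrum in $[-1,1]$, $\|v\|_2\le A$, and

$$\int_{\mathbb R}\Big|z\exp\int_0^xv-1\Big|^2dx\le R^2 .$$

With locally uniform convergence for $v$, this set is compact by Fatou's lemma.

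**PROPOSITION 2.2.** *The function $z$ has a continuous logarithm on $\mathcal X$.*

PROOF. Write $z\exp\int_0^xv=e^{\theta(x)}$ with $\theta'=v$. Since $|v|\le A$ and $e^\theta-1\in L_2$, we have $e^\theta\to1$ at $\pm\infty$. Since $R^2<\gamma$, we can normalize $\theta$ so that it vanishes at both ends. We show that $\theta(0)$ is then continuous.

Let $(z_l,v_l)\to(z,v)$. Each point where $|e^{\theta_l}-1|>\frac12$ has a fixed neighborhood that contributes a definite amount to the integral. These points are therefore covered by a bounded number of unit intervals. Along a subsequence they lie in intervals $(x_l^j-M,x_l^j+M)$, where $M$ and the number of intervals are fixed, the distances between centers tend to infinity, and one center is $0$. We may also assume that each $\theta_l(x_l^j+\cdot)$ converges modulo $2\pi i$ to an element of $\mathcal X$.

Outside the intervals, the integer $(\theta_l-\operatorname{Log}e^{\theta_l})/2\pi i$ is locally constant. None of the limits is a kink, so for large $l$ this integer is the same on the two sides of each interval. It is therefore zero throughout. Hence $\theta_l(M)=\operatorname{Log}e^{\theta_l(M)}\to\theta(M)$, and $\theta_l(0)\to\theta(0)$. □

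We now introduce power series in two functions $u$ and $v$, which will stand for $e^\theta-1$ and $\theta'$. Let $I$ be a compact interval, $p\ge1$, and $w(y)=(1+\operatorname{dist}(y,I))^p$. A homogeneous element of degree $(r,s)$ is an expression

$$F(u,v)=\int_{I^r\times\mathbb R^s}F(x;y)\prod_{i=1}^ru(x_i)\prod_{j=1}^sv(y_j)\,dx\,dy,$$

with a complex kernel symmetric in each group of variables and with finite norm

$$\|F\|=R^rA^s\Big\|F\prod_jw(y_j)\Big\|_{L_2}.\tag{2.1}$$

Let $\mathcal A_p(I)$ be the $\ell_1$ sum of these spaces. Symmetrization is a contraction, so this is a commutative unital Banach algebra. Polynomials in linear elements with smooth compactly supported kernels are dense; we call them *smooth polynomials*. It follows that the characters are the evaluations at pairs with $\|u\|_{L_2(I)}\le R$ and $\|v/w\|_2\le A$.

The norm does not increase when $I$ is enlarged or $p$ is lowered. We write $F_x(u,v)=F(u(x+\cdot),v(x+\cdot))$.

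Take a Schwartz function $\phi$ whose Fourier transform is $1$ near $[-1,1]$, and define the linear elements

$$V(x)=(\phi*v)(x),\qquad \Delta(x)=\int_0^xV(y)\,dy .$$

A *relation* is an element of one of the two forms

$$\int hv,\qquad\int(\psi'+\psi V)(1+u).\tag{2.2}$$

Here $h$ is a Schwartz function whose Fourier transform vanishes near $[-1,1]$, and $\psi$ is smooth with support in the interior of $I$. A relation has no constant term and has degree at most one in each of $u$ and $v$. It vanishes at $(e^\theta-1,\theta')$ for every trigonometric sum $\theta$ with frequencies in $[-1,1]$.

Let $\mathcal J$ be the ideal of all sums $\sum H_jQ_j$, where the $Q_j$ are relations and $\sum\|H_j\|\|Q_j\|<\infty$. We shall need membership in $\mathcal J$ itself, and not only in its closure.

Finally, fix a smooth probability density $\psi_0$ supported in $(-1,1)$ and put

$$P=\int\psi_0(x)(1+u(x))e^{-\Delta(x)}dx.\tag{2.3}$$

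At $(e^\theta-1,\theta')$ its value is $e^{\theta(0)}$.

**LEMMA 2.1.** *There are an interval $I_0\supset[-1,1]$ and an element $T\in\mathcal A_{21}(I_0)$ with the following properties.*

(i) $P-e^T\in\mathcal J$.

(ii) *The map $x\mapsto T_x$ is continuously differentiable near $0$, and its derivative $T'$ at $0$ satisfies $G:=V(0)-T'\in\mathcal J$.*

(iii) *$T$ has no constant term. Its linear part is $\int\psi_1u+\int\psi_2'v$, where $\psi_1\in C_c^\infty$, $\int\psi_1=1$, and $\psi_2$ is a Schwartz function.*

PROOF. Let $I=[-L,L]$ with $L>1+R^2$, and let $\mathcal X_L$ be the character space of $\mathcal A_{21}(I)/\overline{\mathcal J}$. At such a character the first relations force $v$ to have spectrum in $[-1,1]$, so that $V=v$. The second relations then give $1+u=z\exp\int_0^xv$ on $I$. The number $z$ is the value of $P$. It is nonzero because $|I|>R^2$.

As sets of pairs $(z,v)$, the compact spaces $\mathcal X_L$ decrease to $\mathcal X$. By Tietze's theorem, extend the logarithm of Proposition 2.2 to a continuous function $l$ on one of them. For large $L$ we have $|ze^{-l}-1|<1$ on $\mathcal X_L$. So $z$ has a continuous logarithm on $\mathcal X_L$.

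In a commutative unital Banach algebra, an invertible element whose Gelfand transform has a continuous logarithm is an exponential (Gamelin (1969), Chapter III, Section 6). Thus $P$ is an exponential modulo $\overline{\mathcal J}$. By density there are a smooth polynomial $T^0$ and a finite sum $H=\sum H_jQ_j$, with smooth polynomial coefficients, such that $B=Pe^{-T^0}-1-H$ has norm less than $1$. Put $T=T^0+\log(1+B)$. Then

$$P=e^T+He^{T^0},\tag{2.4}$$

which is (i).

In the algebra over $I_0=[-L-1,L+1]$ all these elements are continuously differentiable under small translations. The derivative of a relation is a relation. From

$$P_x=e^{\Delta(x)}\int\psi_0(y-x)(1+u(y))e^{-\Delta(y)}dy$$

we obtain

$$P'=V(0)P-\int(\Psi'+\Psi V)(1+u),\qquad\Psi=\psi_0e^{-\Delta}.$$

Expand the smooth algebra-valued function $\Psi$ in a Fourier series multiplied by a cutoff. The coefficients decrease rapidly, so the last integral belongs to $\mathcal J$. Differentiating (2.4) now gives $(V(0)-T')e^T\in\mathcal J$, and (ii) follows.

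By (2.4) the constant term of $T$ lies in $2\pi i\mathbb Z$, and we subtract it. The linear part of $T$ then differs from that of $P$ by the linear parts of finitely many relations. So it has the form $\int\psi_1u+\int hv$, with $\int\psi_1=1$ and $h$ a Schwartz function. Adding to $T$ a multiple of the second relation in (2.2), with $\psi=\psi_0$, makes $\int h=0$. This preserves (i) and (ii) and gives (iii). □

**LEMMA 2.2.** *Let $F\in\mathcal A_{21}(I_0)$ have no constant term, and let $c\in L_2$ be supported in a compact interval $I_1$. Then*

$$\Big\|\int c(x)F_x\,dx\Big\|_{\mathcal A_{20}(I_0+I_1)}\le C\|c\|_2\|F\|_{\mathcal A_{21}(I_0)},\tag{2.5}$$

*where $C$ depends only on $I_0$.*

PROOF. It suffices to treat a homogeneous kernel. Apply Schwarz's inequality in $x$. If $r\ge1$, split off the factor $1_{I_0}(x_1-x)$. If $r=0$, split off $(1+\operatorname{dist}(y_1-x,I_0))^{-1}$, using the spare power of the weight. Both factors are square integrable in $x$. □

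## 3. Approximations.

In this section $m=\lfloor(1-\varepsilon)m_n^*\rfloor$ with $0<\varepsilon<1$, so that $n/m\asymp\log n$. We multiply the observations by $m$ and regard them as points of a circle $\mathbb T$ of length $2\pi m$. Let $\mathcal T$ be the span of $e^{i\nu x/m}$, $|\nu|\le m$.

Let $\xi$ be a Poisson process on $\mathbb T$ with intensity

$$\lambda(x)=(n-n^{2/3})f(x/m)/m,\qquad \lambda_0=\inf\lambda .$$

Define $S(\theta)=\int\theta\,d\xi$ for $\theta\in\mathcal T$. We identify $S$ with the vector formed by the number of points and the $2m$ sums of sines and cosines, and call its law $\rho$. A real measure or function $b$ defines a vector in the same way through $\theta(b)=\int\theta\,db$. Translation by this vector is denoted by $\tau_b$.

Since $\gamma\lambda_0\sim(1-\varepsilon)^{-1}\log n$, for every small $\alpha>0$ we can choose $R^2<\gamma$ and $0<\delta<\frac12$ such that, for large $n$,

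$$N:=(1-\alpha)\lambda_0,\qquad NR^2\ge(1+3\delta)\log n .\tag{3.1}$$

Put $\eta=n^{-1/2-\delta}$. Constants may depend on $\alpha$ unless we say otherwise.

**DEFINITION 3.1.** Let $S'$ be a random vector of the above kind, with law $\mu$. A random variable $Z$ *represents* the function $F(\theta)$ if

$$E[Ze^{S'(\theta)}]=F(\theta)\,Ee^{S'(\theta)}$$

for all purely imaginary $\theta\in\mathcal T$. The complex measure $E[Z;S'\in\cdot\,]$ depends only on $F$ and is written $F\mu$. The least possible value of $\|Z\|_2$ is written $\|F\|_\mu$.

A representation survives the addition of an independent summand to $S'$. Representations carried by independent summands multiply. The measure corresponding to the multiplier $e^{\theta(b)}$ is $\tau_b\mu$. An element of finite degree of our algebras is read as the function $F(e^\theta-1,\theta')$.

We set aside a small part of the process to represent $\theta'$. Split $\xi$ into independent processes: a main process $\xi_1$ of intensity $\lambda_1=\lambda-\alpha\lambda_0\ge N$, and a reserve of intensity $\alpha\lambda_0$.

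Let $q$ be a large odd integer. Divide $\mathbb T$ into equal windows, whose number is the least odd integer not less than $5m/q$, and divide each window into $2q$ equal cells. On the middle half of each cell place a probability density $\chi$ that is an affine image of the normalized function $\cos^4$ on $(-\pi/2,\pi/2)$. For an absolute $c>0$, the reserve contains in each cell an independent Poisson number of points with density $\chi$, of mean $c\alpha\lambda_0$.

Put $J=\lfloor c\alpha\lambda_0/2\rfloor$. A given cell has at most $J$ such points with probability at most $n^{-c'}$. If $q$ is large enough, then with probability tending to one every window has $q$ cells containing more than $J$ of them.

For the rest of the section we condition on these numbers and assume that this event occurs. All bounds are uniform in the conditioning. Selecting $q$ such cells in each window, we obtain $J+1$ independent *layers*, each with one point in every selected cell. Every layer satisfies the hypotheses of Lemma A.1.

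Add independent centered normal errors with standard deviation $n^{-3}$ to the $2m$ nonconstant coordinates of $S$. Call the resulting conditional law $\tilde\rho$.

For an interval $I$ with $|I|\le\pi m$, let $\tilde I$ be its $n^{1/4}$-neighborhood. Let $S_I$, with law $\mu_I$, be the sum of the contributions of:

- the points of $\xi_1$ in $I$;
- the layer points whose cells have centers in $\tilde I$;
- for each layer, an independent normal error with standard deviation $n^{-4}$ in each nonconstant coordinate.

If at most $n$ intervals have disjoint neighborhoods, the corresponding $S_I$ can be taken as independent summands of a vector with law $\tilde\rho$.

**LEMMA 3.1.** *The normal errors change the law of $S$ by $o(1)$ in total variation. Moreover, one layer of $S_I$ together with its error represents $\int a\theta'$ by a variable $Z(a)$ that is linear in $a$ and satisfies*

$$\|Z(a)\|_2\le C_0\|a\,(1+\operatorname{dist}(\cdot,I))^{20}\|_2 .\tag{3.2}$$

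PROOF. Let $x_i$ be the points of a layer and $\chi_i$ their densities. For smooth functions $B_i$ of these points put

$$Z=-\sum_i\big(\partial_iB_i+B_i\,\chi_i'(x_i)/\chi_i(x_i)\big).$$

If $S'$ is the contribution of the layer, integration by parts gives $E[Ze^{S'(\theta)}]=E[\sum B_i\theta'(x_i)e^{S'(\theta)}]$ and

$$E|Z|^2=E\sum_i|B_i|^2(-\log\chi_i)''(x_i)+E\sum_{i,j}\partial_jB_i\,\overline{\partial_iB_j}.\tag{3.3}$$

There are no boundary terms, and $E(-\log\chi_i)''(x_i)\le C$, because $\chi_i$ vanishes to fourth order at its endpoints.

First take $B_i=v_i(x)$ from Lemma A.1. This represents $\theta'(x)$ with bounded norm. Each nonconstant coordinate direction has the form $\int a\theta'$ with $\|a\|_1\le Cm$. So the derivative of the law of $S$ in that direction has total variation at most $Cm$, and the errors change the law by at most $Cm^2n^{-3}$.

For (3.2), normalize the weighted norm of $a$ to be $1$. Let $a_1$ be the restriction of $a$ to the $\frac12n^{1/4}$-neighborhood of $I$. Replace the layer points not belonging to $S_I$ by the centers of their cells, and put $B_i=\int a_1v_i$.

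By Lemma A.1, the quantities $|B_i|$, $|\partial_iB_i|$ and $|x_i-x_j||\partial_jB_i|$ are bounded by constants $\beta_i$ with $\sum\beta_i^2\le C$. Hence (3.3), applied to the points of $S_I$, is bounded.

What remains of $\int a\theta'$ is the functional

$$\int(a-a_1)\theta'+\sum_{i\text{ replaced}}B_i\theta'(x_i).$$

Here $\|a-a_1\|_1\le Cn^{-39/8}$ and $\sum_{\text{replaced}}|B_i|\le Cn^{1/2-29/4}$. The coordinate vector $y$ of this functional therefore has length at most $Cn^{-4}$, and its count coordinate is zero. If $\zeta$ is the error attached to the layer, Gaussian integration by parts shows that adding $n^8\,y\cdot\zeta$ to $Z$ completes the representation. This term has bounded $L_2$ norm. □

Since $J\asymp\log n$, we can choose a constant $A$ such that

$$2C_0^2/A^2\le e^{-1},\qquad(2C_0^2/A^2)^{J+1}\le n^{-2}.$$

With these $R$ and $A$, fix $I_0$, $T$ and $G$ from Lemma 2.1. They do not depend on $n$. Put $K=\lfloor NR^2\rfloor-1$, and let $\Pi$ retain the terms of a series with $r\le K$ and $s\le J$.

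**LEMMA 3.2.** *Let $F\in\mathcal A_{20}(I)$ be homogeneous of degree $(r,s)$, with $r\le K+1$ and $s\le J+1$. Then $\|F\|_{\mu_I}\le\omega\|F\|$, where*

$$\omega^2=\frac{r!}{(NR^2)^r}\Big(\frac{2C_0^2\,s}{A^2(J+1)}\Big)^s.\tag{3.4}$$

*In particular, for large $n$, $\omega\le1$ always; $\omega\le C/N$ if $r+s\ge2$; and $\omega\le\eta$ if $r=K+1$ or $s=J+1$.*

PROOF. The multiple Wiener–Itô integral $I_r(h)$ of a symmetric kernel with respect to $\xi_1$ has second moment $r!\int|h|^2\lambda_1^{\otimes r}$. It represents $\int h\,u^{\otimes r}\lambda_1^{\otimes r}$, because

$$e^{\xi_1(\theta)}/Ee^{\xi_1(\theta)}=\sum_rI_r(u^{\otimes r})/r!\,.$$

For these facts see Last and Penrose (2017), Chapters 12 and 18. Dividing the kernel by $\lambda_1^{\otimes r}$ gives the first factor in (3.4).

If $s\ge1$, form $s$ disjoint groups of $\lfloor(J+1)/s\rfloor$ layers. The variables in (3.2) have mean zero, so their average over a group has operator norm at most $C_0(2s/(J+1))^{1/2}$. The Hilbert tensor product of these maps and the multiple integral represents $F$. This proves (3.4).

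Both factors in (3.4) decrease over the stated ranges. The remaining assertions follow from Stirling's formula, (3.1) and the choice of $A$. □

Write $T(b)=\int T_x\,db(x)$. For a function $b$ of bounded variation, let $\Omega(b)^2$ be the sum of the squares of its variations over the intervals $[j,j+1]$.

**LEMMA 3.3.** *Let $I=I_0+I_1$ have length at most $\pi m$. Let $b$ and $c$ be supported in $I_1$, let $x\in I_1$, and let $H\in\mathcal A_{20}(I)$. With $\mu=\mu_I$,*

$$\Big\|\Pi\Big(H\int c(y)G_y\,dy\Big)\Big\|_\mu\le C\eta\|H\|\|c\|_2,\qquad\|\Pi(P-e^T)_x\|_\mu\le C\eta,\tag{3.5}$$

$$\|\Pi T(b)\|_\mu\le C\|b\|_2,\qquad\Big\|\Pi T(b)-\int bu\Big\|_\mu\le C\big(\|b\|_2/N+\Omega(b)\big).\tag{3.6}$$

PROOF. Write $G=\sum H_jQ_j$. As a function of $\theta$, the element $\Pi(H(H_j)_y)\,(Q_j)_y$ is zero. It differs from $\Pi(H(H_jQ_j)_y)$ by a sum of products $H^\circ(H_j^\circ Q_j^\circ)_y$ of homogeneous components. These are the products for which $H^\circ H_j^\circ$ is retained by $\Pi$ and the whole product is not.

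A relation raises each degree by at most one. So every such product has $r\le K+1$ and $s\le J+1$, with at least one equality. Integrate against $c$, apply Lemma 2.2 to $H_j^\circ Q_j^\circ$, apply Lemma 3.2, and sum. This gives the first bound in (3.5). The second is proved in the same way, without the integration.

The first bound in (3.6) follows from Lemmas 2.2 and 3.2. The same lemmas bound the terms of total degree at least two by $C\|b\|_2/N$. By Lemma 2.1(iii), the linear part of $T(b)-\int bu$ has kernels $b*\psi_1-b$ and $b'*\psi_2$. Their norms are at most $C\Omega(b)$. □

Let $a$ be Lipschitz with compact support, and put $b=-a'$. Integrating $V(x)=T_x'+G_x$ against $a$ and truncating gives

$$\theta(b)=\Pi T(b)+\Pi\int a(x)G_x\,dx.\tag{3.7}$$

The same identity holds for Lipschitz $a$ on $\mathbb T$, since $\Pi T_x$ and $\Pi G_x$, as functions of $\theta$, are periodic in $x$.

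If $a$ is bounded, the last term has norm $O(\eta m^{1/2})=o(1)$. The translations in (B), however, have $a$ of order $n^{1/2}$. We shall remove the excess one unit of mass at a time, by the next lemma. Put

$$\Lambda_1(b)=\int(b/\lambda_1)\,(d\xi_1-\lambda_1dx).$$

This variable represents $\int bu$.

**LEMMA 3.4.** *Let $b$ be the uniform probability density on $I_1=[x_0,x_0+\ell]$, where $\ell\asymp n^{1/2}/N$, and let $I=I_0+I_1$. There is a variable $Z$, depending only on the ingredients of $S_I$, such that $EZ=1$ and*

$$\big\|\tau_b\mu_I-E[Z;S_I\in\cdot\,]\big\|_{TV}\le C\eta\log n,\qquad\|Z-1-\Lambda_1(b)\|_2\le C\ell^{-1/2}/N .\tag{3.8}$$

PROOF. Write $\mu=\mu_I$ and measure positions from $x_0$. Let $b_t$ be the uniform law on $[0,t]$, with $b_0$ the point mass at $0$. Put $W_t=\Pi e^{T(b_t)}$, and note that $\|e^{T(b_t)}\|\le e^{\|T\|}$.

The $t$-derivative of $\theta(b_t)$ is $B_t=\int c_tV$, where $c_t(x)=t^{-2}x1_{[0,t]}(x)$ and $\|c_t\|_2\le t^{-1/2}$. The derivative of $T(b_t)$ is $B_t-\int c_t(x)G_x\,dx$. Differentiating $e^{-\theta(b_t)}W_t$ and integrating, we find

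$$e^{\theta(b)}-W_\ell=e^{\theta(b-b_0)}\big(e^{\theta(0)}-W_0\big)+\int_0^\ell e^{\theta(b-b_t)}F_t\,dt,\tag{3.9}$$

where

$$F_t=\Pi\Big(e^{T(b_t)}\int c_t(x)G_x\,dx\Big)+\Big[B_t\,\Pi e^{T(b_t)}-\Pi\big(B_te^{T(b_t)}\big)\Big].$$

All terms in the square bracket have $s=J+1$. By Lemmas 2.2, 3.2 and 3.3,

$$\|F_t\|_\mu\le C\eta t^{-1/2}.\tag{3.10}$$

Consider the first term on the right of (3.9). By Taylor's formula in (2.3), $(e^{\theta(0)}-\Pi P)\mu$ is a mixture of translates of the measures $(-\Delta(x))^{J+1}\mu/(J+1)!$ with $|x|\le1$. Its total variation is at most $C\eta$. Together with (3.5), this shows that the first term contributes a measure of total variation at most $C\eta$.

For the integral, put $\mu_t=\tau_{b-b_t}\mu$. The primitive of $b-b_t$ is bounded by $1$ and supported in $I_1$. Hence (3.5)–(3.7) give

$$\|\theta(b-b_t)\|_\mu\le C(t^{-1/2}+\eta\ell^{1/2})\le Ct^{-1/2}.$$

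The square of the left side is the Fisher information of $\mu$ for translation by $b-b_t$. This translation preserves the count, and on each hyperplane of fixed count that carries mass, $\mu$ has a smooth positive density. Therefore $\int(\mu_t^{1/2}-\mu^{1/2})^2\le C/t$, where we identify laws with their densities. The set $D_t=\{\mu_t>4\mu\}$ thus has $\mu_t(D_t)\le C\min(1,t^{-1})$.

Outside $D_t$, the measure $\tau_{b-b_t}(F_t\mu)$ has a density with respect to $\mu$ of $L_2(\mu)$ norm at most $2\|F_t\|_\mu$. On $D_t$ its total variation is at most $\|F_t\|_\mu\,\mu_t(D_t)^{1/2}$. Integrating in $t$ and using (3.10), we obtain

$$\tau_b\mu=W_\ell\mu+h\mu+\mu',\qquad\|h\|_{L_2(\mu)}\le C\eta\ell^{1/2},\qquad\|\mu'\|_{TV}\le C\eta\log n .$$

Finally $\|T(b)\|\le C\ell^{-1/2}$ and $\Omega(b)\le C/\ell$. So (3.6) gives $\|W_\ell-1-\int bu\|_\mu\le C\ell^{-1/2}/N$. Choose $Z$ accordingly, and subtract a constant of order $\eta\log n$ to make its mean $1$. Both $\eta\ell^{1/2}$ and $\eta\log n$ are $O(\ell^{-1/2}/N)$, so (3.8) follows. □

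## 4. The subcritical case.

We write $d_{TV}$ for the supremum over events of the difference of probabilities.

**THEOREM 4.1.** *Let $f$ be continuous and positive on $[-\pi,\pi]$. Let $g$ be a fixed real trigonometric polynomial of degree at most $k$ with $\int g=0$. If $k\le m\le(1-\varepsilon)m_n^*$ for some $\varepsilon>0$, then*

$$d_{TV}\big(\mathcal L_f(f_n+n^{-1/2}g),\ \mathcal L_{f+n^{-1/2}g}(f_n)\big)\to0.\tag{4.1}$$

PROOF. Discarding coefficients cannot increase the distance, so we may take $m$ as in Section 3. We begin with the Poisson model.

Call a sequence of real functions $b$ on $\mathbb T$ *admissible* if $\sup|b|=O(n^{1/2}/m)$ and $\Omega(b)\to0$. Put

$$\Lambda(b)=\int(b/\lambda)(d\xi-\lambda\,dx),\qquad\sigma^2(b)=\int b^2/\lambda=O(1).$$

The variable $\Lambda(b)$ is asymptotically $N(0,\sigma^2(b))$ and has bounded exponential moments.

For each fixed $y$, translating $b/\lambda$ by $y$ changes it by $o(1)$ in $L_2(\lambda)$. Its Fejér mean therefore approximates it in that space. Hence $\Lambda(b)=L_b(S)+o(1)$ in $L_2$, where $L_b$ is an affine function, depends linearly on $b$, and satisfies, for admissible $b'$,

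$$L_b(y+b')-L_b(y)=\int bb'/\lambda+o(1).\tag{4.2}$$

Call an admissible sequence *regular* if

$$\big\|\tau_b\rho-E[e^{\Lambda(b)-\sigma^2(b)/2};S\in\cdot\,]\big\|_{TV}\to0.\tag{4.3}$$

By Scheffé's argument this is equivalent to

$$\log(d\tau_b\rho/d\rho)=L_b-\sigma^2(b)/2+o_p(1)\quad\text{under }\rho .$$

Le Cam's first lemma then makes $\tau_b\rho$ and $\rho$ mutually contiguous. The chain rule for likelihood ratios and (4.2) show that sums and differences of regular sequences are regular.

We claim that $b(x)=n^{1/2}g(x/m)/m$ is regular. Take $c_0>\max|g|$. Write $b=b_+-b_-$, where $b_+$ and $b_-$ are formed in the same way from $g+c_0$ and $c_0$. They have equal masses; let $M\asymp n^{1/2}$ be the integer part of this mass.

At each point where the primitive of $b_\pm$ takes one of the values $1,\dots,M$, start a uniform probability density of length $\ell=m/(4c_0n^{1/2})$. Let $p_\pm$ be the sum of these $M$ densities. Then

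$$b=p_+-p_-+b^0 ,$$

all three terms are admissible, and $b^0$ has mass zero and a bounded primitive. We prove that each term is regular. We shall use the identity

$$E(\Lambda_1(c)-\Lambda(c))^2=\int c^2/\lambda_1-\int c^2/\lambda\le C_1\alpha,\tag{4.4}$$

valid for admissible $c$, with $C_1$ independent of small $\alpha$.

Let $b_1,\dots,b_M$ be the densities composing $p_+$. Their supports are at least $\ell$ apart, and $\ell/n^{1/4}\to\infty$. Lemma 3.4 thus applies to independent summands and gives independent variables $Z_j$. Since $M\eta\log n\to0$, convolution shows that $\tau_{p_+}\tilde\rho$ is within $o(1)$ of the measure represented by $\prod Z_j$. Also

$$\sum_j\|\Lambda_1(b_j)\|_2^2=O(1),\qquad\sum_j\|Z_j-1-\Lambda_1(b_j)\|_2^2\le\frac{CM}{\ell N^2}\to0 .$$

Expanding the square and using independence gives $\prod Z_j-\prod(1+\Lambda_1(b_j))\to0$ in $L_2$.

Next, $\sum E\Lambda_1(b_j)^4\to0$. Taking logarithms, the last product therefore differs from $\exp(\Lambda_1(p_+)-\frac12\int p_+^2/\lambda_1)$ by $o_p(1)$. Both are bounded in $L_2$, so the difference tends to zero in $L_1$. Now remove the normal errors and the conditioning, use (4.4), and let $\alpha\to0$ after $n\to\infty$. This proves (4.3) for $p_+$. The proof for $p_-$ is the same.

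For $b^0$ use (3.7) on the circle, and cut each integral on its right side into four arcs. We have $\|b^0\|_2=O(N^{1/2})$ and $\|a\|_2=O(m^{1/2})$. Lemma 3.3 gives

$$\Big\|\theta(b^0)-\int b^0u\Big\|_{\tilde\rho}\to0 .$$

Let $\bar\rho$ be the average of $\tilde\rho$ over the conditioning, restricted to the event described in Section 3. Put $\rho_t=\tau_{tb^0}\bar\rho$, $L=L_{b^0}$ and $\sigma=\sigma(b^0)$. The measure $\theta(b^0)\bar\rho$ is the derivative of $\rho_t$ at $t=0$. By (4.2) and (4.4), for $0\le t\le1$,

$$\frac d{dt}\rho_t=(L-t\sigma^2)\rho_t+r_t,\qquad\|r_t\|_{TV}\le(C_1\alpha)^{1/2}+o(1).$$

Multiply by $\exp(-tL+t^2\sigma^2/2)1_{|L|\le B}$ and integrate in $t$. Since $\|\bar\rho-\rho\|_{TV}\to0$ and $\alpha$ is arbitrary, for every fixed $B$ we get

$$\big\|(\tau_{b^0}\rho-e^{L-\sigma^2/2}\rho)1_{|L|\le B}\big\|_{TV}\to0 .$$

As $L$ is tight, $b^0$ is regular. The claim follows.

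To return to a fixed sample size, observe that $\xi$ has at most $n$ points with probability tending to one. Complete it to a sample of size $n$ by independent observations. This operation commutes with $\tau_b$, because $b$ has mass zero, and it adds $O_p(n^{2/3})$ points. Thus (4.3) becomes

$$\big\|\mathcal L_f(f_n+n^{-1/2}g)-E_f[e^{\Lambda_n-\sigma_g^2/2};f_n\in\cdot\,]\big\|_{TV}\to0,\tag{4.5}$$

where

$$\Lambda_n=n^{-1/2}\sum_{j=1}^n(g/f)(X_j),\qquad\sigma_g^2=\int g^2/f .$$

By local asymptotic normality (van der Vaart (1998), Theorem 7.2), the likelihood ratio of the sample under $f+n^{-1/2}g$ against $f$ differs from $e^{\Lambda_n-\sigma_g^2/2}$ by $o_p(1)$. Both are bounded in $L_2$, and (4.1) follows. □

**THEOREM 4.2.** *Let $f$ be as in Theorem 4.1 and let $k$ be fixed. Let $\mathcal N_n(\cdot\mid y)$ be the conditional law that $U_n$ would have given $Y_n=y$ if $(U_n,Y_n)$, as a real vector, were Gaussian with its actual mean and covariance. If $m\to\infty$ and $m\le(1-\varepsilon)m_n^*$, then*

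$$E\,d_{TV}\big(\mathcal L(U_n\mid Y_n),\ \mathcal N_n(\cdot\mid Y_n)\big)\to0.\tag{4.6}$$

PROOF. For $n\ge2m$ the map from the sample to the coefficients has full rank almost everywhere, so $(U_n,Y_n)$ has a density. Let $Z$ be the residual of the linear regression of $U_n$ on $Y_n$. Let $p(\cdot\mid Y_n)$ be its conditional density, and $\varphi_n$ the centered normal density with the covariance of $Z$.

Adding $n^{-1/2}g$ to $f_n$ translates $Z$ by a fixed vector $h$, and every $h\in\mathbb R^{2k}$ arises in this way. The formula for a Gaussian likelihood ratio gives

$$\log\frac{\varphi_n(Z-h)}{\varphi_n(Z)}=n^{-1/2}\sum_jq_m(X_j)-\tfrac12\int q_m^2f,$$

where $q_m$ is the projection of $g/f$ in $L_2(f)$ on the trigonometric polynomials of degree at most $m$. Since $q_m\to g/f$, the right side is $\Lambda_n-\sigma_g^2/2+o_p(1)$. It also follows that the covariance of $Z$ has a nonsingular limit.

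Put $r=p/\varphi_n$. By (4.5), $r(Z-h\mid Y_n)/r(Z\mid Y_n)\to1$ in probability for each $h$. Let $Z'$ have density $\varphi_n$ and be independent of the sample. The difference $Z-Z'$ is tight, and its conditional density given the sample is bounded. Dominated convergence in $h$ therefore gives $r(Z'\mid Y_n)/r(Z\mid Y_n)\to1$ in probability. Consequently

$$E\,d_{TV}(p\otimes\varphi_n,\varphi_n\otimes p)=1-E\min\Big(1,\frac{r(Z'\mid Y_n)}{r(Z\mid Y_n)}\Big)\to0 .$$

Taking first marginals proves (4.6). □

## 5. The supercritical case.

**THEOREM 5.1.** *Let $f$ be continuous and positive on $[-\pi,\pi]$, let $k$ be fixed, and suppose that $m\ge(1+\varepsilon)m_n^*$ for some $\varepsilon>0$. There are functions $\tilde d_\nu(Y_n)$, whose definition may depend on $f$, such that*

$$\max_{1\le\nu\le k}|\tilde d_\nu(Y_n)-\hat d_\nu|=o_p(1/n).\tag{5.1}$$

*Consequently the left side of (4.6) tends to $1$, and so does the left side of (4.1) when $g\neq0$.*

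PROOF. For (5.1) we may discard coefficients and assume $m=\lceil(1+\varepsilon)m_n^*\rceil$.

Choose a kink $\theta$ that nearly attains $\gamma$. We may suppose that the Fourier transform of $\theta'$ lies in $C_c^\infty(-1,1)$. Indeed, $\theta$ differs from a kink of this kind, with the same $\kappa$, by a band-limited function in $L_2$. That function can be approximated in $L_2$, and hence uniformly, by functions with Fourier transforms in $C_c^\infty(-1,1)$.

Then $u=e^\theta-1$ is a Schwartz function. We can choose $\theta$, a fixed interval $B\subset(-\pi,\pi)$ near a minimum of $f$, and $0<\beta<\frac14$ so that, with $u_n=u1_{[-n^\beta,n^\beta]}$,

$$n\int|u_n(m(s-t))|^2f(s)\,ds\le(1-4\beta)\log n,\qquad t\in B,\tag{5.2}$$

for large $n$. Define

$$a(t)=\exp\Big(n\int u_n(m(s-t))f(s)\,ds\Big),\qquad Z(t)=a(t)^{-1}\prod_{j=1}^n\big(1+u_n(m(X_j-t))\big).$$

We first express $Z(t)$ through the coefficients. Define $\Theta$ by

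$$\Theta'(s)=m\sum_{j\in\mathbb Z}\theta'(m(s+2\pi j))-i\kappa,\qquad\Theta(0)=\theta(0).$$

The derivative has mean zero, and $\Theta=\sum_{|\nu|\le m}\Theta_\nu e^{i\nu s}$. For $0<|\nu|\le k$,

$$\Theta_\nu=\frac1{2\pi i\nu}\int\theta'(x)e^{-i\nu x/m}dx=\frac\kappa\nu+O(1/m).\tag{5.3}$$

On $[-\pi,\pi]$ we have $\Theta(s)=\theta(ms)-i\kappa s+O(n^{-10})$. Hence, uniformly for $t\in B$,

$$\frac{e^{-i\kappa nt}}{a(t)}\exp\Big(n\sum_{|\nu|\le m}\Theta_\nu\hat d_\nu e^{-i\nu t}\Big)=e^{-i\kappa\sum_jX_j}\,Z(t)\,\big(1+O(n^{-9})\big).\tag{5.4}$$

Suppose that for $1\le\nu\le k$ we replace $\hat d_\nu$ by a trial value $\hat d_\nu+z_\nu/n$, and put $z_{-\nu}=\bar z_\nu$. By (5.3), for $|z|\le2n^{2/3}$ the left side of (5.4) is multiplied by

$$e_z(t)=\exp\Big(\sum_{0<|\nu|\le k}\Theta_\nu z_\nu e^{-i\nu t}\Big)=e^{i\phi_z(t)}(1+o(1)).$$

Here $\phi_z(t)=\sum_{0<|\nu|\le k}\kappa z_\nu e^{-i\nu t}/(i\nu)$ is a real trigonometric polynomial. Writing $\langle\cdot\rangle$ for the average over $B$, we claim that

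$$\sup_{|z|\le2n^{2/3}}|\langle Ze_z\rangle-\langle e_z\rangle|\to0\quad\text{in probability}.\tag{5.5}$$

For a Poisson sample of mean size $n$ we have $EZ(t)=1$, and $E|Z(t)|^2\le n^{1-4\beta}$ by (5.2). The second moment bound also holds for a sample of size $n$, because $(1+x)^n\le e^{nx}$. Put $Z^*=Z1\{|Z|\le n^{1-3\beta}\}$. In both models $E\langle|Z-Z^*|\rangle\le n^{-\beta}$.

In the Poisson model, cut $B$ into equal intervals of length between $2n^\beta/m$ and $4n^\beta/m$. The integrals over alternate intervals are independent. Bernstein's inequality gives, for each $z$ and fixed $0<x<1$,

$$\Pr\big(|\langle(Z^*-EZ^*)e_z\rangle|>x\big)\le C\exp(-cx^2n^{2\beta}/\log n).$$

This bound survives a union over a net of mesh $n^{-2}$ in $z$, and the interpolation error from the net is $o(1)$. It also survives conditioning on the sample size being $n$, which multiplies probabilities by $O(n^{1/2})$. This proves (5.5).

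Now take trial vectors on a grid of mesh $n^{-2}$, within distance $n^{-1/3}$ of $(E\hat d_\nu)_{1\le\nu\le k}$. Let $\tilde d$ maximize the modulus of the average over $B$ of the left side of (5.4). This is a function of $Y_n$.

With probability tending to one, all trial vectors have $|z|\le2n^{2/3}$ and one of them has $|z|=O(1/n)$. By (5.4) and (5.5), the maximizing $z$ satisfies $|\langle e^{i\phi_z}\rangle|\to1$ in probability.

The function $|\langle e^{i\phi_z}\rangle|$ is continuous in $z$, and is less than $1$ for $z\ne0$. It tends to zero as $|z|\to\infty$. To see this, note that the set where $|\phi_z'|<|z|^{1/2}$ has vanishing measure, and integrate by parts on the boundedly many remaining intervals on which $\phi_z'$ is monotone. Therefore $z\to0$ in probability, which is (5.1).

The conditional Gaussian covariances in (4.6) have a nonsingular limit, as shown in the proof of Theorem 4.2, so (5.1) gives the assertion about (4.6). By contiguity, (5.1) also holds under $f+n^{-1/2}g$. For $f_n+n^{-1/2}g$ under $f$, the same reconstruction has an error of exact order $n^{-1/2}$ if $g\neq0$. This gives the assertion about (4.1). □

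## 6. Applications.

Consider testing the simple hypothesis that the density is $f$ against $f+n^{-1/2}g$, where $g\ne0$ is as in Theorem 4.1. The alternative changes the expectation of none of the coefficients in $Y_n$. Let $\Phi$ be the standard normal distribution function.

**THEOREM 6.1.** *Let $f$ be continuous and positive on $[-\pi,\pi]$, and let $0<\alpha<1$. The greatest limiting power of tests of asymptotic level $\alpha$ based on $Y_n$ alone is $\alpha$ if $k<m\le(1-\varepsilon)m_n^*$. If $m\ge(1+\varepsilon)m_n^*$, it is*

$$\Phi\Big(\Phi^{-1}(\alpha)+\Big(\int g^2/f\Big)^{1/2}\Big),$$

*which is the limiting power of the Neyman–Pearson test based on the whole sample.*

PROOF. Adding $n^{-1/2}g$ to $f_n$ leaves $Y_n$ unchanged. In the first case, Theorem 4.1 therefore shows that the laws of $Y_n$ under the hypothesis and the alternative merge in total variation.

In the second case, substitute $\tilde d_\nu$ for $\hat d_\nu$, $1\le\nu\le k$, in the statistic $n^{-1/2}\sum q_m(X_j)$ of Section 4. The Fourier coefficients of $q_m$ are bounded. By (5.1) the result is a function of $Y_n$ equal to $\Lambda_n+o_p(1)$, under the hypothesis and by contiguity under the alternative. Le Cam's third lemma gives its power, and the Neyman–Pearson lemma shows that this power cannot be exceeded. □

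For the uniform density the coefficients are uncorrelated and the threshold is $\gamma n/(2\pi\log n)$. If $m\to\infty$ and $m$ is at most $1-\varepsilon$ times this value, Theorem 4.2 says that the first empirical coefficient is asymptotically independent, in total variation, of the other $m-1$ taken together. If $m$ is at least $1+\varepsilon$ times this value, Theorem 5.1 recovers it from them with error $o_p(1/n)$.

## APPENDIX

**Interpolation at perturbed equidistant points.** Distances are measured on the circle $\mathbb T$ of Section 3. Let $D$ be odd with $4m+1\le D\le Cm$, and put $y_j=2\pi mj/D$. Suppose that $|x_j-y_j|\le C$ and that the points $x_j$ are at least $c$ apart. Write $\partial_j=\partial/\partial x_j$.

**LEMMA A.1.** *There are smooth functions $v_i(x)=v_i(x;x_1,\dots,x_D)$ such that $\theta'(x)=\sum_iv_i(x)\theta'(x_i)$ for every $\theta\in\mathcal T$, and for $j\ne i$,*

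$$|v_i(x)|+|\partial_iv_i(x)|+|x_i-x_j|\,|\partial_jv_i(x)|\le C(1+|x-x_i|)^{-30}.$$

PROOF. Put $s(y)=\sin(y/2m)$. The Lagrange functions

$$l_i(x)=\prod_{j\ne i}\frac{s(x-x_j)}{s(x_i-x_j)}$$

reproduce the trigonometric polynomials on $\mathbb T$ of degree at most $2m$. With $d=2+|x-x_i|$, we show that

$$|l_i(x)|+|\partial_il_i(x)|+|x_i-x_j|\,|\partial_jl_i(x)|\le Cd^C.\tag{A.1}$$

Let $y_h$ be the equidistant point nearest to $x$. Call $j$ near if $y_j$ is within a sufficiently large constant of $y_h$ or $y_i$, and far otherwise. There are boundedly many near factors. Each of them, and each of its first derivatives, is $O(d)$.

For the far factors put $e=x-y_h$, $e_j=x_j-y_j$ and $t=s'/s$. By Taylor's formula, the logarithm of the modulus of the $j$th factor is

$$\log\Big|\frac{s(y_h-y_j)}{s(y_i-y_j)}\Big|+(e-e_j)\,t(y_h-y_j)-(e_i-e_j)\,t(y_i-y_j)+O\big(|y_h-y_j|^{-2}+|y_i-y_j|^{-2}\big).$$

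The first terms sum to zero over all $j\ne h,i$, and so to $O(\log d)$ over the far indices. Since $t$ is odd, $\sum_{j\ne i}t(y_i-y_j)=0$, and the same holds with $h$ for $i$. The terms in $e$ and $e_i$ therefore sum to $O(1)$. The inequality

$$|t(y_h-y_j)-t(y_i-y_j)|\le\frac{Cd}{|y_h-y_j|\,|y_i-y_j|}$$

bounds the sum of the terms in $e_j$ by $C\log d$. So the far product is at most $Cd^C$.

Its logarithmic derivative in $x_i$ is $O(1)$, by the same cancellation. Its logarithmic derivative in a far $x_j$ is $O(d/|x_i-x_j|)$. This proves (A.1).

By periodizing a Schwartz function with spectrum in $(-1,1)$, choose a real $\psi\in\mathcal T$ with $\psi(0)=1$ and $|\psi(y)|+|\psi'(y)|\le C_p(1+|y|)^{-p}$ for every $p$. Interpolate the function $y\mapsto\theta'(y)\psi(y-x)$ and evaluate at $y=x$. The lemma follows with $v_i(x)=\psi(x_i-x)\,l_i(x)$. □
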